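\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lev}{\operatorname{lev}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Translation and Scale Free Regret Bounds for\\ Unbounded Convex Losses under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that adversarial bandit convex optimization does not require a bound on the losses. For arbitrary real valued convex losses on a convex body in $\R^d$, with one noisy evaluation per round, our algorithm has expected regret $\tilde O(d^{3/2}\sqrt T+d^3)$ times the expected range of the values it observes. If the losses lie in an unknown interval of length $A-B$ and the noise is sub-Gaussian at an unknown level $\nu$, its regret is $\tilde O((A-B+\nu)d^{3/2}\sqrt T)$ with high probability against adaptive adversaries. This matches the best rate known for learners that are told the interval and the noise level. The actions of the algorithm do not change under increasing affine transforms of the observations, and the bounds extend to general classes of comparator sequences. The algorithm is explicit, but its running time is exponential in $d$.
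\end{abstract}

\section{Introduction}

In many online learning problems \cite{cesabook}, the only feedback on a decision is its own cost. When the decisions range over a convex body in $\R^d$ and the costs are convex, the problem is known as bandit convex optimization \cite{book}. The performance of a learner over $T$ rounds is measured by its regret, which is its total loss minus that of a competitor.

The first algorithms for adversarial losses had regret growing as $T^{3/4}$ or faster \cite{kleinberg,flaxman}. The rate $\sqrt T$ was reached in one dimension in \cite{bdkp} and in every dimension in \cite{be}. The polynomial dependence on $d$ and the running time were then improved in \cite{ble,lattimore,fokkema}. The state of the art is the bound $\tilde O(d^{3/2}\sqrt T)$ of Bakhtiari, Jamieson, Lattimore and Ratliff \cite{bjlr}, and Rajaraman and Han \cite{rh} prove a lower bound of order $d^{4/3}\sqrt T$. These upper bounds assume that every loss maps the whole body into a known interval, and that the level of any noise is known. The learning rates depend on this knowledge, and so do the restart tests and the convex extensions in \cite{fokkema,bjlr}.

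A separate line of work removes such assumptions. Under full information, scale free bounds are available for expert advice \cite{cms,derooij} and for convex losses \cite{op,cutkosky}. Under bandit feedback, Hadiji and Stoltz \cite{hs} adapt to an unknown range for multi-armed and linear bandits, and prove that adaptation forces additional exploration. Further bounds for finitely many arms and for tabular reinforcement learning are given in \cite{pa,cz}. The convex case has remained open: to our knowledge, no $\mathrm{poly}(d)\sqrt T$ bound that is linear in an unknown range has been proved. One can guess the range and restart whenever an observation contradicts the guess, but this does not make the known theorems applicable. A loss may violate the guess almost everywhere, including at the competitor, and still look ordinary where it is queried.

Our starting point is an idea of Gokcesu and Gokcesu \cite{gg} for finitely many experts under partial feedback. They measure losses from the smallest value observed so far. The resulting estimates are biased, but the record moves in one direction only. Hence, if each expert is observed with probability at least $\delta$, the biases telescope to a total of order $1/\delta$ times the range. On a continuum of actions there is no such $\delta$. We show that convexity can take its place: a loss that falls far below the record anywhere must leave the observed range at one of $d+2$ fixed points.

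In this work, we use this argument to obtain the rate $d^{3/2}\sqrt T$ with no knowledge of the range, and with no boundedness or Lipschitz assumption. For this we need loss estimates that are exact lower bounds in expectation for every convex function, use bounded weights, and never query outside the body. Even a tiny error proportional to the supremum of the loss would be too large. Our construction of these estimates draws on the optimistic surrogates of \cite{ble,lg}, on Gaussian integration by parts as used in \cite{bjlr}, on the outlier removal of Dunagan and Vempala \cite{dv}, and on barycentric spanners \cite{ak}. Clipping to the range seen so far appears in \cite{cutkosky,cz}, and the bonus that gives high probability bounds follows \cite{auer}. Unlike the method of \cite{bjlr}, our algorithm does not run in polynomial time. The proofs are self-contained.

\section{Problem Description}\label{sec:problem}

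Let $\K\subset\R^d$ be compact and convex with nonempty interior, and let $T\ge2$. In each round $t=0,1,\ldots,T$, an adversary who sees the past chooses a convex function $f_t:\K\to\R$. We then draw a point $X_t\in\K$ and observe only
\begin{align}
Y_t=f_t(X_t)+\xi_t .
\end{align}
The noise $\xi_t$ has mean zero given the past, $f_t$, and our randomization in round $t$. Its distribution may depend on all of these. We assume only that each $Y_t$ is integrable. We write $\E_t$ and $\Pp_t$ for conditioning on the rounds before $t$ and on $f_t$.

The running minimum and the observed range are
\begin{align}
\psi_t\triangleq\min_{0\le\tau\le t}Y_\tau,\qquad D_t\triangleq\max_{0\le\tau\le t}Y_\tau-\psi_t .
\end{align}
As in \cite{gg}, a \emph{competition} is a deterministic sequence $S_T=[s_1,\ldots,s_T]$, here with $s_t\in\K$. The regret against it is
\begin{align}
R_{S_T}\triangleq\sum_{t=1}^T\big(f_t(X_t)-f_t(s_t)\big).
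\end{align}

\begin{remark}
Round $0$ only supplies a first reference value, and $X_0$ is arbitrary. For losses in an interval $[B,A]$, counting this round adds at most $A-B$ to the regret.
\end{remark}

\begin{example}\label{ex:range}
If all observations lie in an unknown interval $[B,A]$, as in \cite{hs}, then $D_T\le A-B$. If only the losses do, and the noise is conditionally $\nu$-sub-Gaussian, then $\E[D_T]\le A-B+O(\nu\sqrt{\log T})$.
\end{example}

We are given $\K$, $T$ and a class $\mathcal C$ of competitions, the main case being the constant sequences. We seek regret bounds against $\mathcal C$ that depend on the losses only through a linear factor $\E[D_T]$.

\section{The Framework}\label{sec:framework}

Let $n\triangleq d+1$. Fix a simplex of maximal volume in $\K$, with vertices $a_1,\ldots,a_n$ and centroid $c$. We call these $d+2$ points the \emph{anchors}.

We represent $\mathcal C$ by $M$ experts, where expert $m$ is a fixed sequence $[x_{1,m},\ldots,x_{T,m}]$ in $\K$. Expert $m$ \emph{covers} $S_T$ if, for every $t$,
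\begin{align}
x_{t,m}=(1-\theta)s_t+\theta a\quad\text{for some }\theta\in[0,1/T]\text{ and }a\in\operatorname{conv}\{a_1,\ldots,a_n\}.\label{eq:cover}
\end{align}
We require that every competition in $\mathcal C$ is covered, and we fix a complexity bound $W\ge\max(1,\log M)$. Suitable experts for constant and switching competitions are given in Proposition~\ref{prop:net}.

In round $t\ge1$, the experts receive the probabilities
\begin{align}
p_{t,m}\propto\exp\Big(-\eta_t\sum_{\tau=1}^{t-1}\phi_{\tau,m}\Big),\label{eq:p}
\end{align}
where $\eta_t$ is a learning rate and $\phi_{\tau,m}$ is a performance measure. We divide the experts into nonempty groups $I_{t,1},\ldots,I_{t,J_t}$ with $J_t\le N$, and a possibly empty leftover set $I_{t,0}$. Let $P_{t,j}\triangleq\sum_{m\in I_{t,j}}p_{t,m}$. Given an exploration rate $0<\epsilon\le1/(4N)$, we draw an index $j_t$ with the probabilities
\begin{align}
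o_{t,j}=(1-2N\epsilon)P_{t,j}+\epsilon\quad(1\le j\le J_t),\qquad o_{t,0}=1-\sum_{j\ge1}o_{t,j}.
\end{align}
These satisfy
\begin{align}
\max(\epsilon,P_{t,j}/2)\le o_{t,j}\le P_{t,j}+\epsilon\quad(j\ge1),\qquad \epsilon\le o_{t,0}\le2N\epsilon+P_{t,0}.\label{eq:o}
\end{align}
If $j_t=0$, we play $c$ with probability $1/2$ and each $a_i$ with probability $1/(2n)$. Otherwise, we play a random point from a distribution attached to the group $I_{t,j_t}$.

\section{Algorithm Design and Regret Bounds}\label{sec:regret}

We design the groups, their sampling distributions and the performance measures in turn. We then charge the bias of these measures to the movement of the observed range. The rate $\epsilon$ is chosen last.

\subsection{Preliminaries}

The following notation is used throughout.
\begin{enumerate}
\item $L\triangleq\log(2nT)>2$ and $N\triangleq\lceil L/\log2\rceil\le2L$, where $\log$ is the natural logarithm.
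\item $\beta\triangleq9nL$, $\Gamma\triangleq2^{18}n^2L^3$ and $\gamma\triangleq\epsilon/\Gamma$.
\item $C$ is an absolute constant whose value may change, and $x\lesssim y$ means $x\le Cy$.
\item $|x|$ is the Euclidean norm, and $|x|_{\Sigma^{-1}}^2\triangleq x^\top\Sigma^{-1}x$.
\item $\lambda_1(x),\ldots,\lambda_n(x)$ are the barycentric coordinates of $x$, so that $x=\sum_i\lambda_i(x)a_i$ and $\sum_i\lambda_i(x)=1$.
\item $U$ is uniform on $\{a_1,\ldots,a_n\}$ and has covariance $\Sigma_0\succ0$. It is only averaged over, and never sampled.
\item $\tilde x_{t,m}\triangleq(1-1/T)x_{t,m}+U/T$ is the smoothed point of expert $m$, and $\tilde f_{t,m}\triangleq\E_Uf_t(\tilde x_{t,m})$.
\item For a nonempty set $I$ of experts in round $t$, $p(I)\triangleq\sum_{m\in I}p_{t,m}$. The law of $\tilde x_{t,m}$, when $m\in I$ has probability $p_{t,m}/p(I)$ and is independent of $U$, is $q_I$. Its mean and covariance are $\mu_I$ and $\Sigma_I$.
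\item The set $I$ is \emph{balanced} if $|x-\mu_I|^2_{\Sigma_I^{-1}}\le\beta$ on the support of $q_I$.
\item $\Delta_t\triangleq\E_t[D_t-D_{t-1}]$ is the expected movement of the range, and $\Psi_T\triangleq\sum_{t=1}^T\Delta_t$.
\end{enumerate}

The choice of the anchors has the following consequences.

\begin{proposition}\label{prop:anchor}
We have $|\lambda_i(x)|\le1$ for all $x\in\K$, $|a_i-c|^2_{\Sigma_0^{-1}}\le n$ for all $i$, and $T^{-2}\Sigma_0\preceq\Sigma_I\preceq n^2\Sigma_0$ for all nonempty $I$.
\end{proposition}
\begin{proof}
Replacing $a_i$ with $x$ multiplies the volume of the simplex by $|\lambda_i(x)|$, which gives the first claim. Since $x-c=\sum_i\lambda_i(x)(a_i-c)$, the Cauchy--Schwarz inequality gives, for every $u\in\R^d$,
\[
\ip{u}{x-c}^2\le n\Big(\sum_i\lambda_i(x)^2\Big)u^\top\Sigma_0u .
\]
The case $x=a_i$ is the second claim. For general $x\in\K$ we get $(x-c)(x-c)^\top\preceq n^2\Sigma_0$, and averaging over $q_I$ bounds $\Sigma_I$ from above. The lower bound holds because $U$ is independent of the expert.
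\end{proof}

\subsection{Grouping the Experts}

The variance of our estimates will be small within a balanced set. The next lemma, a weighted form of the outlier removal in \cite{dv}, shows that large balanced sets exist.

\begin{lemma}\label{lem:group}
Every nonempty set $I^0$ of experts has a balanced subset $I$ with $p(I)\ge p(I^0)/2$.
\end{lemma}
\begin{proof}
We omit $t$. Let $Q_m$ be the second moment matrix of the vector $(1,\tilde x_m)\in\R^n$, and let $Q_I=\sum_{m\in I}p_mQ_m$. By the Schur complement formulas, $\det Q_I=p(I)^n\det\Sigma_I$ and
\[
\lev_I(m)\triangleq p(I)\tr(Q_I^{-1}Q_m)=1+\E_U|\tilde x_m-\mu_I|^2_{\Sigma_I^{-1}} .
\]
Start from $I=I^0$. While some $m\in I$ has $\lev_I(m)>4nL$, delete the first such $m$. Since $\sum_{m\in I}p_m\lev_I(m)=np(I)$, a deletion removes less than half of the current weight. By the concavity of $\log\det$, it lowers $\log\det Q_I$ by at least $p_m\tr(Q_I^{-1}Q_m)>4nLp_m/p(I^0)$.

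Suppose that the weight falls below $p(I^0)/2$, and let $I$ be the first set for which it does. Then $\log\det Q_I$ has dropped by more than $2nL$. However, $p(I)\ge p(I^0)/4$, so Proposition~\ref{prop:anchor} gives
\[
\det Q_{I^0}/\det Q_I\le4^n(nT)^{2d}\le e^{2nL},
\]
a contradiction. Thus the final set $I$ keeps half of the weight. For each of its experts, $|\E_U\tilde x_m-\mu_I|_{\Sigma_I^{-1}}\le2\sqrt{nL}$ by Jensen's inequality. Moreover, $|\tilde x_m-\E_U\tilde x_m|_{\Sigma_I^{-1}}\le|U-c|_{\Sigma_0^{-1}}\le\sqrt n$. The sum of these bounds is at most $\sqrt\beta$.
\end{proof}

We take $I_{t,1}$ by applying Lemma~\ref{lem:group} to all experts, $I_{t,2}$ by applying it to the remaining ones, and so on. We stop after $N$ groups, or earlier if no expert remains. Every group is balanced, and
\begin{align}
P_{t,0}\le2^{-N}\le\frac1{2nT}.\label{eq:left}
\end{align}

\subsection{Sampling Inside a Group}

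Fix a balanced group $I$ and use the coordinates $v=\Sigma_I^{-1/2}(x-\mu_I)$. In these coordinates, $q_I$ becomes a finitely supported law $q$ with
\begin{align}
\E_q[v]=0,\qquad \E_q[vv^\top]=\mathrm{Id},\qquad |v|^2\le\beta\ \text{ on the support of }q.\label{eq:iso}
\end{align}
Below, $v$ always lies in this support, whose convex hull we denote by $\mathcal P$. The construction rests on two identities that hold for every $y\in\R^d$:
\begin{align}
\E_q[1+\ip vy]=1,\qquad \E_q[(1+\ip vy)(v-y)]=0.\label{eq:bary}
\end{align}
The tangent plane of a convex function at $y$ underestimates the function at each $v$. By \eqref{eq:bary}, the average of these underestimates with the weights $1+\ip vy$ is exactly the value at $y$. We truncate the weights so that they are nonnegative and vanish near the boundary of $\mathcal P$.

Let $\kappa(\alpha)$ be the projection of $\alpha\in\R$ onto $[-\frac14,\frac14]$, and let $\bar\kappa(\alpha)=\alpha-\kappa(\alpha)$. Define
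\begin{align}
r(y)=\sqrt{\beta\,\E_q[\bar\kappa(\ip vy)^2]},\qquad \chi(y)=\min\big(1,(2-16r(y))_+\big),\qquad w_v(y)=\chi(y)\big(1+\kappa(\ip vy)\big).
\end{align}
The function $r$ is even. It is $\sqrt\beta$-Lipschitz by \eqref{eq:iso}, since $\bar\kappa$ is $1$-Lipschitz. When the group is selected, we draw
\begin{align}
y\sim\mathcal N(0,\sigma^2\mathrm{Id}),\qquad\sigma^2=\frac1{256\beta L},
\end{align}
set $\bar y=y$ if $r(y)\le1/8$ and $\bar y=0$ otherwise, and play $X_t=\mu_I+\Sigma_I^{1/2}\bar y$. The next lemma shows that $X_t\in\K$.

\begin{lemma}\label{lem:feasible}
If $r(y)\le1/4$, then $y\in\mathcal P$ and $|y|\le1/2$.
\end{lemma}
\begin{proof}
Let $u=\E_q[v\,\bar\kappa(\ip vy)]$. By \eqref{eq:iso} and the Cauchy--Schwarz inequality, $|u|\le r(y)/\sqrt\beta$. Hence $h(v)=\kappa(\ip vy)+\ip vu$ satisfies $|h(v)|\le1/2$ and $\E_q[v\,h(v)]=(y-u)+u=y$. It follows that $1+h-\E_q[h]$ is a probability density with respect to $q$, and its mean is $y$. Finally, $|y|=(\E_q\ip vy^2)^{1/2}\le1/4+r(y)/\sqrt\beta\le1/2$.
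\end{proof}

We cannot observe tangent planes, so we move the derivative onto the weights. With $\E_y$ denoting the Gaussian expectation, let $z=\E_y[\chi(y)]>0$ and
\begin{align}
\Xi_v(y)=n+\frac{\ip y{v-y}}{\sigma^2},\qquad G_v(y)=w_v(y)\Xi_v(y)-\ip{\nabla w_v(y)}{v-y},\qquad g_v(y)=\frac{G_v(y)}z .
\end{align}
We set $G_v=0$ on the null set where the Lipschitz function $w_v$ is not differentiable. The following inequality has no error term, which is why the size of the loss will not matter.

\begin{lemma}\label{lem:optimism}
For every convex $f:\mathcal P\to\R$, we have $\E_y[f(\bar y)g_v(y)]\le f(v)$. Moreover, $\E_y[g_v(y)]=1$.
\end{lemma}
\begin{proof}
The function $w_v\ge0$ is supported in $\{r\le1/8\}$. By Lemma~\ref{lem:feasible}, this set is compact and lies in the open subset $\{r<1/4\}$ of $\mathcal P$, where $f$ is locally Lipschitz. Since $\chi$ is even and $\kappa$ is odd, $\E_y[w_v]=z$. Convexity therefore gives
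\[
zf(v)\ge\E_y\big[w_v(y)\big(f(y)+\ip{\nabla f(y)}{v-y}\big)\big].
\]
Let $\varphi$ be the density of $y$. The vector field $V(y)=\varphi(y)w_v(y)(v-y)$ is Lipschitz with compact support in the interior of $\mathcal P$, so $\int\ip{\nabla f}V=-\int f\operatorname{div}V$. Almost everywhere,
\[
-\operatorname{div}V=\varphi\cdot\big(d\,w_v+\sigma^{-2}w_v\ip y{v-y}-\ip{\nabla w_v}{v-y}\big)=\varphi\cdot(G_v-w_v).
\]
As $\bar y=y$ wherever $G_v\neq0$, we obtain $zf(v)\ge\E_y[f(\bar y)G_v(y)]$. Taking $f=1$ and $f=-1$ gives the last claim.
\end{proof}

Next, we show that the weights $g_v$ are of moderate size and that their average over the group is close to one.

\begin{lemma}\label{lem:moments}
We have $|g_v|\le\Gamma$, $\E_y[g_v^2]\le\Gamma$ and $\E_y\big|\E_q[g_v(y)]-1\big|\lesssim1/T$.
\end{lemma}
\begin{proof}
The variable $\ip vy$ is a centered Gaussian with variance at most $1/(256L)$. Hence
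\[
\Pp\big(|\ip vy|\ge\tfrac14\big)\le2e^{-8L},\qquad\E_y[\bar\kappa(\ip vy)^2]\le\frac{e^{-8L}}{256L},
\]
where the second bound uses $(\alpha+\frac14)^2\ge\alpha^2+\frac1{16}$ for $\alpha\ge0$ in the Gaussian density. Markov's inequality gives $\Pp(r(y)\ge\frac1{16})\le9ne^{-8L}$. Thus the open set $\mathcal E_v=\{y:r(y)<\frac1{16},\ |\ip vy|<\frac14\}$ satisfies
\begin{align}
1-z\le\Pp(y\notin\mathcal E_v)\le(9n+2)e^{-8L}\le e^{-6L}\le0.01 .\label{eq:tail}
\end{align}

We have $w_v\le5/4$ and $|\nabla w_v|\le21\sqrt\beta$. Where $G_v\ne0$, Lemma~\ref{lem:feasible} gives $|y|\le1/2$ and $|v-y|\le\frac32\sqrt\beta$. Therefore
\[
|G_v|\le\tfrac54|\Xi_v|+32\beta .
\]
On the same set, $|\Xi_v|\le193\beta^{3/2}L$, so $|g_v|\le280\beta^{3/2}L\le\Gamma$.

Write $\|\cdot\|_k$ for the Gaussian $L^k$ norm. The three terms of
\[
\Xi_v=1+\big(d-|y|^2/\sigma^2\big)+\ip vy/\sigma^2
\]
are orthogonal, so $\|\Xi_v\|_2^2=1+2d+|v|^2/\sigma^2\le289\beta^2L$. It follows that $\|g_v\|_2\le55\beta\sqrt L\le\sqrt\Gamma$.

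On $\mathcal E_v$ no truncation is active, and $G_v$ equals the polynomial
\[
G_v^\circ(y)=(1+\ip vy)\,\Xi_v(y)-\ip v{v-y}.
\]
By \eqref{eq:iso} and \eqref{eq:bary}, $\E_q[G_v^\circ(y)]=n-d=1$ for every $y$. Since $\|1+\ip vy\|_4\lesssim1$ and $\|\Xi_v\|_4\lesssim\beta\sqrt L$, we also have $\|G_v^\circ\|_2\lesssim\beta\sqrt L$. The Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
\E_y\big|\E_q[G_v]-1\big|\le\max_v\|G_v-G_v^\circ\|_2\,e^{-3L}\lesssim nL^{3/2}e^{-3L}\lesssim1/T .
\]
By \eqref{eq:tail}, the same bound holds for $G_v/z$.
\end{proof}

For $m\in I_{t,j}$ with $j\ge1$, let $v_m$ denote $\tilde x_{t,m}$ in the coordinates of its group. We define the importance weight
\begin{align}
h_{t,m}\triangleq\begin{cases}\E_U[g_{v_m}(y)]/o_{t,j},&j_t=j,\\0,&\text{otherwise},\end{cases}
\end{align}
where $y$ is the Gaussian vector drawn in round $t$. Because the noise has conditional mean zero, Lemmas~\ref{lem:optimism} and~\ref{lem:moments} give
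\begin{align}
\E_t[h_{t,m}]=1,\qquad\E_t[Y_th_{t,m}]\le\tilde f_{t,m},\qquad|h_{t,m}|\le\frac1\gamma,\qquad\E_t[h_{t,m}^2]\le\frac\Gamma{o_{t,j}}.\label{eq:h}
\end{align}

\subsection{Analysis of Performance Measure}

We can now specify the remaining components of \eqref{eq:p}.
\begin{itemize}
\item We measure the observation from the running minimum and clip it to the earlier range:
\begin{align}
\hat Y_t\triangleq\min\big((Y_t-\psi_{t-1})_+,\,D_{t-1}\big).
\end{align}
The part that is cut off is exactly the growth of the range:
\begin{align}
|Y_t-\psi_{t-1}-\hat Y_t|=D_t-D_{t-1}.\label{eq:clip}
\end{align}
\item The loss estimates and the performance measures are
\begin{align}
\ell_{t,m}&=\hat Y_th_{t,m},&\phi_{t,m}&=\ell_{t,m}-\epsilon D_{t-1}/o_{t,j},&&m\in I_{t,j},\ j\ge1,\\
\ell_{t,m}&=-dD_{t-1},&\phi_{t,m}&=\ell_{t,m},&&m\in I_{t,0}.
\end{align}
Thus a leftover expert is treated as if its loss were $d$ observed ranges below the record.
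\item The learning rates are $\eta_t=\gamma/D_{t-1}$, which are nonincreasing. While $D_{t-1}=0$, all measures up to round $t$ vanish, and we take $\eta_t=\infty$ and $p_t$ uniform.
\end{itemize}

For the analysis, we define the mix loss and a second order proxy for its mean,
\begin{align}
H_t\triangleq-\frac1{\eta_t}\log\sum_mp_{t,m}e^{-\eta_t\phi_{t,m}},\qquad\bar H_t\triangleq\E_t\sum_mp_{t,m}\big(\phi_{t,m}-\eta_t\phi_{t,m}^2\big),
\end{align}
with $H_t=\bar H_t=0$ when $D_{t-1}=0$. The first lemma is the standard bound for exponential weights \cite{derooij}.

\begin{lemma}\label{lem:mix}
For every expert $m$, we have $\sum_{t=1}^T(H_t-\phi_{t,m})\le WD_T/\gamma$.
\end{lemma}
\begin{proof}
The initial rounds with $D_{t-1}=0$ contribute nothing, and we discard them. Let
\[
F_t(\eta)=-\frac1\eta\log\Big(\frac1M\sum_{m'}e^{-\eta\sum_{\tau\le t}\phi_{\tau,m'}}\Big),
\]
which is nonincreasing in $\eta$ by the power mean inequality. We have $H_t=F_t(\eta_t)-F_{t-1}(\eta_t)$ and $F_{t-1}(\eta_t)\ge F_{t-1}(\eta_{t-1})$. Hence $\sum_tH_t\le F_T(\eta_T)\le\sum_t\phi_{t,m}+(\log M)/\eta_T$.
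\end{proof}

The random fluctuations are collected in $Z_{t,0}\triangleq\bar H_t-H_t$ and $Z_{t,m}\triangleq\phi_{t,m}-\E_t[\ell_{t,m}]$ for $1\le m\le M$.

\begin{lemma}\label{lem:Z}
For $0\le m\le M$ and every finite $\eta\in(0,\eta_t]$, we have $\E_t[e^{\eta Z_{t,m}}]\le1$. In particular, $\E_t[Z_{t,m}]\le0$.
\end{lemma}
\begin{proof}
If $D_{t-1}=0$ or $m\in I_{t,0}$, then $Z_{t,m}=0$. Otherwise, by Jensen's inequality, it suffices to treat $\eta=\eta_t$. For all experts, $|\eta_t\ell_{t,m}|\le1$ and $|\eta_t\phi_{t,m}|\le1+\gamma$, so we may use $e^x\le1+x+x^2$, which holds for $x\le3/2$. It gives $\E_t[e^{-\eta_tH_t}]\le1-\eta_t\bar H_t\le e^{-\eta_t\bar H_t}$, which is the case $m=0$. For $m\in I_{t,j}$ with $j\ge1$, together with \eqref{eq:h}, it gives
\[
\E_t[e^{\eta_t\ell_{t,m}}]\le\exp\big(\eta_t\E_t[\ell_{t,m}]+\gamma^2\Gamma/o_{t,j}\big).
\]
The claim follows because $\eta_t(\ell_{t,m}-\phi_{t,m})=\gamma\epsilon/o_{t,j}=\gamma^2\Gamma/o_{t,j}$.
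\end{proof}

The proxy $\bar H_t$ accounts for almost all of our own clipped loss.

\begin{lemma}\label{lem:own}
We have $\E_t[\hat Y_t]-\bar H_t\lesssim(N\epsilon+1/T)D_{t-1}$.
\end{lemma}
\begin{proof}
Assume $D_{t-1}>0$, and let $\bar Y_j=\E_t[\hat Y_t\mid j_t=j]\in[0,D_{t-1}]$. For $j\ge1$, the last part of Lemma~\ref{lem:moments} gives
\[
\E_t\sum_{m\in I_{t,j}}p_{t,m}\ell_{t,m}=P_{t,j}\,\E_t\big[\hat Y_t\,\E_q[g_v(y)]\ \big|\ j_t=j\big]\ge P_{t,j}\big(\bar Y_j-CD_{t-1}/T\big).
\]
Since $\E_t[\hat Y_t]=\sum_{j\ge0}o_{t,j}\bar Y_j$, we obtain from \eqref{eq:o} and \eqref{eq:left} that
\[
\E_t[\hat Y_t]-\E_t\sum_mp_{t,m}\ell_{t,m}\le\big(o_{t,0}+N\epsilon+C/T+dP_{t,0}\big)D_{t-1}\lesssim(N\epsilon+1/T)D_{t-1}.
\]
By \eqref{eq:o}, $\sum_{j\ge1}P_{t,j}/o_{t,j}\le2N$. Hence $\sum_mp_{t,m}(\ell_{t,m}-\phi_{t,m})\le2N\epsilon D_{t-1}$. For $m\in I_{t,j}$ with $j\ge1$, \eqref{eq:h} gives $\E_t[\phi_{t,m}^2]\le4\Gamma D_{t-1}^2/o_{t,j}$. Therefore
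\[
\eta_t\E_t\sum_mp_{t,m}\phi_{t,m}^2\le\gamma\big(8N\Gamma+d^2P_{t,0}\big)D_{t-1}\le(8N\epsilon+1/T)D_{t-1}.
\]
Adding the three bounds proves the lemma.
\end{proof}

\subsection{Bounding the Losses through $\psi_t$}

So far, we have only dealt with clipped observations. The next lemma replaces the minimum observation probability in \cite{gg}. It says that the loss can be far below the record, at any point of $\K$, only if the observed range is expected to move by a proportional amount.

\begin{lemma}\label{lem:record}
For all $x\in\K$ and all $i$,
\[
f_t(x)\ge\psi_{t-1}-dD_{t-1}-\frac{4n}\epsilon\Delta_t,\qquad f_t(a_i)\le\psi_{t-1}+D_{t-1}+\frac{2n}\epsilon\Delta_t .
\]
\end{lemma}
\begin{proof}
Let $\bar f=f_t-\psi_{t-1}$, and let $\rho(x)$ be the distance from $\bar f(x)$ to $[0,D_{t-1}]$. The distance to an interval is a convex function. Hence \eqref{eq:clip}, Jensen's inequality for the noise, and $o_{t,0}\ge\epsilon$ give
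\begin{align}
\Delta_t\ge\frac\epsilon{2n}\Big(n\rho(c)+\sum_i\rho(a_i)\Big).\label{eq:move}
\end{align}
This proves the second claim. For the first, write
\[
c=\frac1n\,x+\sum_i\frac{1-\lambda_i(x)}n\,a_i .
\]
By Proposition~\ref{prop:anchor}, the numbers $1-\lambda_i(x)$ lie in $[0,2]$. Their sum is $d$, so this is a convex combination. Thus
\[
\bar f(x)\ge n\bar f(c)-\sum_i(1-\lambda_i(x))\bar f(a_i)\ge-n\rho(c)-dD_{t-1}-2\sum_i\rho(a_i),
\]
and we apply \eqref{eq:move}.
\end{proof}

As a result, the bias of every estimate is controlled by the same quantity $\Delta_t$.

\begin{lemma}\label{lem:bias}
If expert $m$ covers $S_T$, then
\[
\E_t[Y_t]-f_t(s_t)\le\E_t[\hat Y_t]-\E_t[\ell_{t,m}]+\frac{2n}TD_{t-1}+\frac3\gamma\Delta_t .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:clip}, we have
\begin{align}
\E_t[Y_t]-\psi_{t-1}\le\E_t[\hat Y_t]+\Delta_t.\label{eq:b1}
\end{align}
Next, we claim that
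\begin{align}
\E_t[\ell_{t,m}]\le\tilde f_{t,m}-\psi_{t-1}+\Delta_t/\gamma.\label{eq:b2}
\end{align}
If $m$ belongs to a group, then $\ell_{t,m}\le(Y_t-\psi_{t-1})h_{t,m}+(D_t-D_{t-1})/\gamma$ by \eqref{eq:clip}, and the claim follows from \eqref{eq:h}. If $m$ is leftover, it follows from Lemma~\ref{lem:record}, since $4n/\epsilon\le1/\gamma$.

Finally, by \eqref{eq:cover}, each value of $\tilde x_{t,m}$ is a convex combination of $s_t$ and $a_1,\ldots,a_n$, in which $s_t$ has weight at least $1-2/T$. Convexity and Lemma~\ref{lem:record} give
\begin{align}
\tilde f_{t,m}-f_t(s_t)\le\frac2T\Big(nD_{t-1}+\frac{6n}\epsilon\Delta_t\Big)\le\frac{2n}TD_{t-1}+\frac{\Delta_t}\gamma.\label{eq:b3}
\end{align}
The lemma is the sum of \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3}.
\end{proof}

\subsection{Bounding $\Psi_T$ and the Regret}

We first combine the preceding lemmas along a single run of the algorithm.

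\begin{lemma}\label{lem:path}
Almost surely, for every competition $S_T$ and every expert $m$ that covers it,
\[
\sum_{t=1}^T\big(\E_t[Y_t]-f_t(s_t)\big)\le\sum_{t=1}^T(Z_{t,0}+Z_{t,m})+C\Big(\frac W\gamma+N\epsilon T\Big)D_T+\frac3\gamma\Psi_T .
\]
\end{lemma}
\begin{proof}
By the definitions of $Z_{t,0}$ and $Z_{t,m}$,
\[
\E_t[\hat Y_t]-\E_t[\ell_{t,m}]=\big(\E_t[\hat Y_t]-\bar H_t\big)+Z_{t,0}+(H_t-\phi_{t,m})+Z_{t,m}.
\]
We insert this into Lemma~\ref{lem:bias}, sum over $t$, and apply Lemmas~\ref{lem:mix} and~\ref{lem:own}. The remaining terms of order $nD_T$ are absorbed because $n\le W/\gamma$.
\end{proof}

The last term telescopes in expectation, however often and however far the range grows.

\begin{theorem}\label{thm:general}
For every $S_T\in\mathcal C$ and $0<\epsilon\le1/(4N)$, we have
\[
\E[R_{S_T}]\lesssim\Big(\frac{\Gamma W}\epsilon+N\epsilon T\Big)\E[D_T].
\]
\end{theorem}
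\begin{proof}
The range $D_T$ is integrable because the $Y_t$ are, and $|Z_{t,m}|\lesssim D_T/\gamma$. By Lemma~\ref{lem:record}, $f_t(s_t)$ has an integrable lower bound, so $\E[R_{S_T}]$ is well defined. We take expectations in Lemma~\ref{lem:path}, using $\E_t[Y_t]=\E_t[f_t(X_t)]$, Lemma~\ref{lem:Z}, and
\[
\E[\Psi_T]=\sum_{t=1}^T\E[D_t-D_{t-1}]=\E[D_T].\qedhere
\]
\end{proof}

\subsection{Expected Regret Bound}

The best exploration rate in Theorem~\ref{thm:general} does not depend on the losses. We set
\begin{align}
\epsilon=\min\Big(\frac1{4N},\sqrt{\frac{\Gamma W}{NT}}\Big).\label{eq:eps}
\end{align}
Since $N\Gamma\lesssim d^2L^4$, this choice gives
\begin{align}
\frac{\Gamma W}\epsilon+N\epsilon T\le2\sqrt{N\Gamma WT}+4N\Gamma W\lesssim dL^2\sqrt{WT}+d^2L^4W.\label{eq:tuned}
\end{align}
It remains to choose the experts. Let $\mathcal C_k$ be the class of sequences in $\K$ with at most $k$ constant segments, so that $\mathcal C_1$ consists of the fixed points of $\K$.

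\begin{proposition}\label{prop:net}
The class $\mathcal C_k$ is covered by $M$ experts with $\log M\le3kdL$.
\end{proposition}
\begin{proof}
Let $\mathcal G$ be the set of points of $\K$ whose barycentric coordinates are multiples of $1/(nT)$. By Proposition~\ref{prop:anchor}, $|\mathcal G|\le(2nT+1)^d$. Given $s\in\K$, round each $(1-1/T)\lambda_i(s)$ up to such a multiple. The rounded values sum to at most one, and we add the deficit to the first of them. The resulting point is $(1-1/T)s+a/T$ for some $a\in\operatorname{conv}\{a_1,\ldots,a_n\}$, so it belongs to $\mathcal G$ and satisfies \eqref{eq:cover}. We take as experts the sequences in $\mathcal G$ with at most $k$ segments. There are at most $T^{k-1}|\mathcal G|^k\le e^{3kdL}$ of them.
\end{proof}

\begin{corollary}\label{cor:main}
With these experts, $W=3kdL$ and $\epsilon$ as in \eqref{eq:eps}, for arbitrary convex losses $f_t:\K\to\R$ and every $S_T\in\mathcal C_k$,
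\[
\E[R_{S_T}]\lesssim\big(d^{3/2}L^{5/2}\sqrt{kT}+kd^3L^5\big)\,\E[D_T].
\]
If the losses and the observations lie in an unknown interval $[B,A]$, then $\E[R_{S_T}]\lesssim(A-B)\,d^{3/2}L^{5/2}\sqrt{kT}$.
\end{corollary}
\begin{proof}
The first bound follows from Theorem~\ref{thm:general} and \eqref{eq:tuned}. Its coefficient has the form $\alpha+\alpha^2/T$ with $\alpha=d^{3/2}L^{5/2}\sqrt{kT}$. In the bounded case, $D_T\le A-B$ and $R_{S_T}\le(A-B)T$, and we use $\min(T,\alpha+\alpha^2/T)\le2\alpha$.
\end{proof}

\begin{remark}
Replace every $Y_t$ with $\alpha Y_t+\alpha'$, where $\alpha>0$. By induction on $t$, the quantities $D_t$, $\hat Y_t$ and $\phi_{t,m}$ are multiplied by $\alpha$, and $\eta_t$ is divided by $\alpha$. Hence, with the same internal randomness, the algorithm plays exactly the same points.
\end{remark}

\subsection{High Probability Regret Bound}

Against an adaptive adversary, the best competition in hindsight is random. Our last result handles this case in the model of \cite{bjlr}, except that neither the loss interval nor the noise level is revealed.

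\begin{theorem}\label{thm:hp}
Let $\delta\in(0,1)$, let $W\ge\log(5M/\delta)$, and set $\epsilon$ as in \eqref{eq:eps}. Suppose that there are constants $B\le A$ and $\nu\ge0$, unknown to the algorithm, such that $f_t(\K)\subseteq[B,A]$ and $\Pp_t(|\xi_t|>u)\le2e^{-u^2/(2\nu^2)}$ for all $t$ and $u>0$. Here $\nu=0$ means that there is no noise. Let
\[
b=\nu\sqrt{2\log(10(T+1)/\delta)},\qquad D=A-B+2b .
\]
Then, with probability at least $1-\delta$,
\[
\sup_{S_T\in\mathcal C}R_{S_T}\lesssim D\,dL^2\sqrt{WT}.
\]
\end{theorem}
\begin{proof}
We may assume $D>0$. Consider the following events.
\begin{enumerate}
\item $|\xi_t|\le b$ for all $0\le t\le T$. This fails with probability at most $\delta/5$, and it implies $D_T\le D$.
\item $\sum_tZ_{t,m}\mathbf 1\{D_{t-1}\le D\}\le DW/\gamma$ for all $0\le m\le M$. When $D_{t-1}\le D$, Lemma~\ref{lem:Z} applies with $\eta=\gamma/D$. By Markov's inequality for the resulting exponential supermartingales, this event fails with probability at most $(M+1)e^{-W}\le2\delta/5$.
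\item $\sum_t\E_t[\zeta_t]\le2\sum_t\zeta_t+2W$, where $\zeta_t=\min(1,(D_t-D_{t-1})/D)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_t[\exp(\frac12\E_t[\zeta_t]-\zeta_t)]\le1$. So this fails with probability at most $e^{-W}\le\delta/5$.
\item $\sum_t(f_t(X_t)-\E_t[Y_t])\le D\sqrt{2WT}$. By Azuma's inequality, this fails with probability at most $e^{-W}\le\delta/5$.
\end{enumerate}
Whenever $|\xi_0|\le b$, we have $D_t-D_{t-1}\le|Y_t-Y_0|\le D+(|\xi_t|-b)_+$, and hence $D_t-D_{t-1}\le D\zeta_t+(|\xi_t|-b)_+$. Integrating the tail bound gives $\E_t[(|\xi_t|-b)_+]\le b/T$. On the first event we also have $\sum_t\zeta_t\le1$. Thus, on the first and third events,
\[
\Psi_T\le D(2+2W)+b\lesssim DW .
\]
On all four events, Lemma~\ref{lem:path} gives $R_{S_T}\lesssim D(\Gamma W/\epsilon+N\epsilon T+\sqrt{WT})$ for every $S_T\in\mathcal C$. We apply \eqref{eq:tuned}, and remove its second term with $R_{S_T}\le DT$ as in Corollary~\ref{cor:main}.
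\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:hp}, with the experts for $\mathcal C_1$ and $W=3dL+\log(5/\delta)$, we have with probability at least $1-\delta$
\[
\sum_{t=1}^Tf_t(X_t)-\inf_{x\in\K}\sum_{t=1}^Tf_t(x)\lesssim(A-B+\nu)\,d^{3/2}\sqrt T\,\log^3(2nT/\delta).
\]
\end{corollary}
\begin{proof}
We use Theorem~\ref{thm:hp} with $W\lesssim d\log(2nT/\delta)$ and $D\lesssim(A-B+\nu)\sqrt{\log(2nT/\delta)}$.
\end{proof}

\begin{remark}
With known unit range and noise level, the bound of \cite{bjlr} is of order $d^{3/2}\sqrt{T\log(ed)}\log^5(dT/\delta)$. Thus nothing is lost against it, even in the logarithms. The lower bound of \cite{rh} uses bounded losses and standard Gaussian noise, for which $\E[D_T]=O(\sqrt{\log T})$ by Example~\ref{ex:range}. Hence, for $k=1$ and large $T$, the coefficient of $\E[D_T]$ in Corollary~\ref{cor:main} is optimal up to logarithms and the factor $d^{1/6}$ that also separates \cite{bjlr} from \cite{rh}.
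\end{remark}

\section{Conclusion}

The rate $\tilde O(d^{3/2}\sqrt T)$ for adversarial bandit convex optimization is attainable without knowing the location or the scale of the losses, or the level of the noise. The expected regret is governed by the range of the observed values, so the losses need not be bounded at all. The running minimum argument of \cite{gg} extends to a continuum of actions because, for a convex loss, $d+2$ points detect any large drop below the record. Whether the same guarantee can be achieved in time polynomial in $d$ remains open.

\end{document}
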